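# Consistent Sliding-Window Valuations for Spike Train Prediction

Claude

*Autonomous unpublished manuscript*

Itskov, Curto, and Harris showed that the log likelihood valuation L and the quadratic valuation Q are consistent on binned tuning curve models. We extend their theorem to a necessary and sufficient condition. We consider all valuations that slide a window of fixed length along one recording and average a score that is Lipschitz in the predicted intensity, with constants at most exponential in the spike count. Intensities are bounded away from zero and infinity. Such a valuation is consistent on history-dependent tuning curves if and only if it is asymptotically a strictly convex Bregman valuation, up to a term that does not involve the prediction. It is then consistent on every family that contains the truth and is totally bounded in the supremum norm, without binning, finite memory, or stationarity. In particular, distances to a spike train smoothed by a bounded, compactly supported kernel are not consistent. Among the consistent valuations of this class, only multiples of Q still rank tuning curves of equal mean rate correctly after independent spurious spikes are added, and only L can be normalized to a log likelihood for history-dependent models.

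## 1 Introduction

Competing models of a neuron can be ranked by how well their conditional intensities predict a recorded spike train. A minimal requirement is that the true model come first once there are enough data. Itskov, Curto, and Harris (2008) call the ranking function a *valuation*. Their main result is that

$$
\mathrm L_T=\frac1T\Big(\sum_{s^k\le T}\log\lambda(s^k)-\int_0^T\lambda\,dt\Big),\qquad
\mathrm Q_T=\frac1T\Big(2\sum_{s^k\le T}\lambda(s^k)-\int_0^T\lambda^2\,dt\Big)
$$

are consistent as $T\to\infty$ on generalized tuning curve (GTC) models. Their proof assumes ergodicity, finite memory, and binned stimulus and history spaces. For parameterized subfamilies they give a sketch.

Much more is known about these two valuations. Likelihood is treated by Ogata (1978) and van de Geer (1995), and least squares by Reynaud-Bouret and Schbath (2010), Hansen, Reynaud-Bouret, and Rivoirard (2015), and Poignard and Potiron (2026). Dawid and Musio (2014) build a proper score for hazard rates from any differentiable convex function, and Brehmer et al. (2024) develop consistent scores for point process forecasts. These works show that particular valuations succeed. They leave open which others do.

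The classical description of proper scoring rules (Savage, 1971; Gneiting & Raftery, 2007) does not settle this question, because it lets the score use the whole predicted law. A valuation sees only the intensity along the spike train that occurred, which is the weak prequential principle of Dawid and Vovk (1999). Restrictions of this kind are known to be severe. Bernardo (1979) and Dawid, Lauritzen, and Parry (2012) classify scores that use a forecast only at or near the outcome. Closest to our argument, Gokul, Hartline, Hu, Ullman, and Wu (2026) prove that a complete and sound calibration measure for sequential binary prediction cannot be exactly truthful. We know of no earlier classification of valuations for a single long recording in continuous time.

We give such a classification for Lipschitz sliding-window valuations and intensities bounded away from zero and infinity (theorem 1). Within a window, the score may combine spikes and predicted rates nonlinearly and across different times. We show that consistency forces it to act asymptotically on the predicted rate one instant at a time. This necessity is the main new result; the sufficiency half uses standard martingale and covering arguments. We then characterize Q and L within the class (theorems 2 and 3).

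## 2 Recordings and Valuations

We take the window length as the unit of time and let $T$ run through the integers. For a spike train $s$, write $N(I)$ for the number of spikes in $I$, and $dN$ for the counting measure. The shift $\theta_u$ moves time $u$ to the origin. The *recent history* is $H_t=(s-t)\cap(-1,0)$, and $|h|$ is the number of spikes in a history $h$.

The letters $P$ and $E$ refer to the unit-rate Poisson process on $\mathbb R$, and "almost every $h$" refers to the law of $H_0$ under $P$. Constants $C\ge2$ may change from line to line.

**2.1 Recordings.** A *recording* consists of a random element $\omega$, representing all external influences, and a spike train $s$ on $(0,\infty)$. A *prediction* is a measurable function
$$\lambda(t)=\lambda\big(\omega,t,s\cap(0,t)\big)$$
with values in $[1/K,K]$ for some constant $K$. We assume that the conditional intensity $\lambda_0$ of $s$, given $\omega$ and past spikes, is a prediction. Unbounded memory, drift, and stimuli computed from past spikes are all allowed.

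In a *GTC recording*, a stimulus $x$ and the spike train are jointly stationary and ergodic on $\mathbb R$. Here $\omega$ consists of $x$ and the spikes before time 0, and $\lambda_0(t)$ is a fixed function of $x(t)$ and of $(s-t)\cap(-\ell,0)$ for some finite $\ell$. A *GTC pair* is a GTC recording with a second prediction $\lambda$ of this form, such that $\lambda(t)\ne\lambda_0(t)$ with positive probability.

**2.2 Sliding-Window Valuations.** A *window score* $v(\lambda,s)$ is a real function of the restrictions of $\lambda$ and $s$ to $(0,1]$. We assume it is measurable along jointly measurable families of arguments. We also assume that for each $K$ there is a $C$ such that, for Borel $\lambda,\lambda'$ with values in $[1/K,K]$,

$$
|v(\lambda,s)|\le C^{1+N(0,1]},\qquad
|v(\lambda,s)-v(\lambda',s)|\le C^{1+N(0,1]}\sup_{(0,1]}|\lambda-\lambda'|. \tag{2.1}
$$

The associated *sliding-window valuation* is

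$$
V_T(\lambda)=\frac1T\int_0^{T-1}v(\theta_u\lambda,\theta_us)\,du .
$$

Both L and Q have this form, up to boundary terms that tend to zero.

**Definition.** *In a GTC pair, the ergodic theorem gives an almost surely constant limit $\Delta=\lim_T\,[V_T(\lambda_0)-V_T(\lambda)]$. We call $V$ consistent if $\Delta>0$ in every GTC pair, and weakly consistent if $\Delta\ge0$ in every GTC pair.*

**2.3 Bregman Valuations.** Let $\varphi(h,a)$ be a measurable function of a recent history $h$ and a rate $a>0$. Primes denote derivatives in $a$. We call $\varphi$ *admissible* if it is convex and differentiable in $a$, satisfies $\varphi(h,1)=\varphi'(h,1)=0$, and for each $K$ there is a $C$ with

$$
|\varphi'(h,a)-\varphi'(h,b)|\le C^{1+|h|}|a-b|\qquad\text{for }a,b\in[1/K,K].
$$

Its *Bregman valuation* and divergence are

$$
V^\varphi_T(\lambda)=\frac1T\int_1^T\Big[\varphi(H_t,\lambda)\,dt+\varphi'(H_t,\lambda)\,(dN-\lambda\,dt)\Big],
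$$
$$
d(h;a,b)=\varphi(h,a)-\varphi(h,b)-\varphi'(h,b)(a-b)\ge0 .
$$

This is a history-dependent version of the survival score of Dawid and Musio (2014). Up to boundary terms, $\varphi=(a-1)^2$ gives $\mathrm Q_T(\lambda)-\mathrm Q_T(1)$, and $\varphi=a\log a-a+1$ gives $\mathrm L_T(\lambda)-\mathrm L_T(1)$. Every $V^\varphi$ is, up to such terms, a sliding-window valuation with a window of length 2.

## 3 Consistency

**3.1 The Classification.**

**Theorem 1.** *For a sliding-window valuation $V$, the following are equivalent.*

*(a) $V$ is consistent.*

*(b) There is an admissible $\varphi$, strictly convex in $a$ for almost every $h$, such that in every recording and for every prediction $\lambda$,*
$$
V_T(\lambda)=V_T(1)+V_T^\varphi(\lambda)+o(1)\quad\text{almost surely.} \tag{3.1}
$$

*(c) In every recording, let $\Lambda\ni\lambda_0$ be any family of predictions that has a common bound $K$ and is totally bounded in the supremum norm. Then, almost surely, every sequence $\hat\lambda_T\in\Lambda$ with $V_T(\hat\lambda_T)\ge V_T(\lambda_0)-o(1)$ satisfies*
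$$
\frac1T\int_0^T(\hat\lambda_T-\lambda_0)^2\,dt\to0 .
$$

*Moreover, $V$ is weakly consistent if and only if equation 3.1 holds for some admissible $\varphi$.*

With finitely many bins, every bounded family is totally bounded. Statement (c) then gives convergence in each bin visited with positive frequency. For Q, the proof below does not use the lower bound on rates. It therefore includes the consistency theorem of Itskov et al. (2008) for arbitrary bounded subfamilies.

**3.2 Bregman Valuations Are Consistent.** Given $\omega$ and the spikes up to time $j$, the spikes in $(j,j+2]$ have density at most $e^2K^{N(j,j+2]}$ with respect to $P$. Hence $C^{N(j,j+2]}$ has bounded moments of every order.

Let $0\le Y\le C^{1+N(0,2]}$ be a function of the spikes in $(0,2]$. Apply the Cauchy–Schwarz inequality to the conditional means of $Y(\theta_js)$, and the martingale strong law to even and odd $j$ separately. This gives

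$$
\limsup_T\frac1T\sum_{j<T}Y(\theta_js)\le C_K\,(EY^2)^{1/2}\quad\text{a.s.}, \tag{3.2}
$$

where $C_K$ depends only on $K$.

**Proof that (b) implies (c).** For a fixed prediction $\lambda$, equation 3.1 gives

$$
V_T(\lambda_0)-V_T(\lambda)=\frac1T\int_1^Td(H_t;\lambda_0,\lambda)\,dt+o(1)\quad\text{a.s.} \tag{3.3}
$$

Indeed, the remaining term is $T^{-1}\int_1^T[\varphi'(H_t,\lambda_0)-\varphi'(H_t,\lambda)](dN-\lambda_0dt)$. The integral is a martingale whose unit increments have bounded second moments, so this term tends to zero.

Fix $\eta>0$. Let $\mathcal D_\gamma$ be the set of $h$ such that $d(h;a,b)<\gamma$ for some $a,b\in[1/K,K]$ with $|a-b|\ge\eta$. By strict convexity and compactness, $P(H_0\in\mathcal D_\gamma)\to0$ as $\gamma\to0$. Apply equation 3.2 to $Y=\int_1^2\mathbf 1\{H_t\in\mathcal D_\gamma\}dt$. For small enough $\gamma$, the upper time average of $\mathbf 1\{H_t\in\mathcal D_\gamma\}$ is then at most $\eta$. Since

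$$
(\lambda-\lambda_0)^2\le\eta^2+K^2\mathbf 1\{H_t\in\mathcal D_\gamma\}+K^2d(H_t;\lambda_0,\lambda)/\gamma,
$$

we obtain

$$
\frac1T\int_0^T(\lambda-\lambda_0)^2dt\le\eta^2+K^2\eta+\frac{K^2}{\gamma}\big[V_T(\lambda_0)-V_T(\lambda)\big]+o(1).
$$

Almost surely this holds for all members of a finite $\delta$-net in $\Lambda$. By equations 2.1 and 3.2, replacing a prediction by a net member within $\delta$ changes $V_T$ by at most $C\delta+o(1)$, uniformly over $\Lambda$. Hence

$$
\limsup_T\frac1T\int_0^T(\hat\lambda_T-\lambda_0)^2dt\le\eta^2+K^2\eta+CK^2\delta/\gamma+2K\delta .
$$

Let $\delta\to0$ and then $\eta\to0$, along sequences. □

**Proof that (c) implies (a).** Suppose $\Delta\le0$ in some GTC pair. Then (c) applies to $\Lambda=\{\lambda_0,\lambda\}$ and the constant sequence $\hat\lambda_T=\lambda$. But the time average of $(\lambda-\lambda_0)^2$ has a positive limit, a contradiction. □

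Equation 3.3 also shows that equation 3.1 implies weak consistency for any admissible $\varphi$.

**3.3 Consistent Valuations Are Bregman.** A *local model* is a measurable function $F(t,s)$ with the following properties, for some $K$ and $m$. It takes values in $[1/K,K]$, equals 1 for $t\notin(-m,m]$, and depends only on $t$ and the spikes in $(-m,t)$. Its total score and total Bregman score are

$$
S_F=\int_{\mathbb R}\big[v(\theta_uF,\theta_us)-v(1,\theta_us)\big]du,\qquad
S_F^\varphi=\int_{\mathbb R}\big[\varphi(H_t,F)\,dt+\varphi'(H_t,F)(dN-F\,dt)\big].
$$

Both integrands vanish outside a bounded interval.

**Proposition 1.** *If $V$ is weakly consistent, there is an admissible $\varphi$ such that $S_F=S_F^\varphi$ $P$-almost surely for every local model $F$. If $V$ is consistent, $\varphi(h,\cdot)$ is strictly convex for almost every $h$.*

The proof is in appendix A. Its central observation is that a model can choose its future separately for each observed past. The score must therefore have no interaction, in conditional expectation, between the rates predicted before and after any given time.

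**Proof that (a) implies (b).** Fix $\omega$ and $T$. Let $F$ equal $\lambda$ on $(1,T]$ and 1 elsewhere. This is a local model, and $S_F^\varphi=TV_T^\varphi(\lambda)$.

Both $S_F$ and $S^\varphi_F$ depend only on the spikes in $(0,T+1]$, whose law given $\omega$ is absolutely continuous with respect to $P$. So $S_F=S_F^\varphi$ almost surely in the recording. Only windows starting in $(0,1)$ or $(T-1,T)$ contribute differently to $S_F$ and to $T[V_T(\lambda)-V_T(1)]$. Thus

$$
\big|S_F-T[V_T(\lambda)-V_T(1)]\big|\le C^{1+N(0,2]}+C^{1+N(T-1,T+1]}.
$$

The right side has bounded second moments, so it is $o(T)$ almost surely by the Borel–Cantelli lemma. The same argument proves equation 3.1 for weakly consistent $V$. □

**3.4 Smoothing Destroys Consistency.** Itskov et al. (2008) obtain Q as a limit of smoothed Euclidean distances. For windows of finite length, passing to that limit is necessary.

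**Corollary 1.** *Suppose that for every $s$ and $K$, the score $v(\cdot,s)$ is continuous in the $L^1(0,1)$ norm on $\{1/K\le\lambda\le K\}$. Then either $V_T(\lambda)-V_T(1)\to0$ almost surely for every recording and prediction, or the wrong model wins by a positive margin in some GTC pair. In neither case is $V$ consistent.*

**Proof.** Suppose $V$ is weakly consistent. For rational $a>0$ and a dyadic interval $I\subset(0,1]$, let $F_I$ equal $a$ on $I$ and 1 elsewhere. Almost surely, $S_{F_I}=S_{F_I}^\varphi$ for all these models at once.

Let $I$ shrink to a spike $s^k$. Then $S_{F_I}\to0$ by continuity and dominated convergence, while $S_{F_I}^\varphi\to\varphi'(H_{s^k},a)$. Therefore
$$E|\varphi'(H_0,a)|=E\int_0^1|\varphi'(H_t,a)|\,dN=0 .$$
So $\varphi$ vanishes for almost every $h$, and equation 3.1 gives the first alternative. □

For example, take $v=-[(k*\lambda)(1)-(k*s)(1)]^2$, where $k$ is bounded, is supported in $[0,1)$, and has nonzero integral. This includes truncated distances of the van Rossum (2001) type, and binned squared error with the bin offset averaged out. Another example is the Kolmogorov–Smirnov valuation of Itskov et al. computed within each window, and set to 0 when there are fewer than two spikes.

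These scores satisfy equation 2.1, are $L^1$-continuous, and distinguish some pairs of constant rates. Each therefore strictly prefers a wrong model in some GTC pair, however short the window.

## 4 What Singles Out Q and L

**4.1 Only Q Tolerates Contamination.** Spike sorting can add spikes that do not belong to the cell. Let $x$ be a stationary stimulus. Let $F$ and $G$ be history-independent tuning curves, bounded away from zero and infinity, with the same mean rate.

The cell fires as a Poisson process of rate $F(x(t))$. We observe its spikes together with a stationary train of finite rate $c$ that is independent of the stimulus and the cell. We assume the whole system is ergodic and call it a *contaminated pair*. The added train may contain bursts, and $c$ need not be small.

**Theorem 2.** *(i) In every contaminated pair, $\mathrm Q_T(F)-\mathrm Q_T(G)$ converges almost surely to the mean of $(F-G)^2$.*

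*(ii) Let $V$ be a consistent sliding-window valuation. Suppose that for one value $c>0$, we have $\lim_T[V_T(F)-V_T(G)]\ge0$ in every contaminated pair with Poisson contamination of rate $c$. Then $\varphi(h,a)=\kappa(a-1)^2$ for almost every $h$, with a constant $\kappa>0$.*

Part (i) is elementary, and parallels the tolerance of squared loss to uniform label noise (Manwani & Sastry, 2013). Part (ii) says that no other consistent valuation in the class has this property, apart from asymptotic multiples of Q. The proofs are in appendix B.

**4.2 Only L Is a Likelihood.** Itskov et al. (2008) prove that no function of the spike train alone can turn Q into a log likelihood. We treat the whole class at once. In exchange, we ask that the normalization also hold for history-dependent models, which their result for Q does not require.

**Theorem 3.** *Let $V$ be a consistent sliding-window valuation. Suppose there is a real function $J$ of the spikes in $(-1,2]$ such that $E\,e^{S_F+J}=1$ for every local model $F$ that equals 1 outside $(0,1]$ and uses only spikes after time $-1$. Then $\varphi(h,a)=a\log a-a+1$ for almost every $h$.*

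The hypothesis holds for L with $J=0$. The proof is in appendix C.

## 5 Conclusion

For Lipschitz sliding-window valuations and rates bounded away from zero and infinity, choosing a consistent valuation amounts to choosing a strictly convex function of the rate, which may depend on the recent history. Tolerance of contamination selects Q, and a likelihood interpretation selects L. No valuation in the class has both properties.

The classification does not cover windows of infinite length. Nor does it cover statistics pooled nonlinearly over the whole recording, such as the minimum of L and Q or the usual Kolmogorov–Smirnov statistic.

## Appendix A: Proof of Proposition 1

Let $\mathcal F_t$ be generated by the spikes up to time $t$. For a local model $F$, put

$$
Z_t^F=\prod_{s^k\le t}F(s^k)\,\exp\int_{-\infty}^t(1-F)\,dr,\qquad Z^F=Z^F_\infty .
$$

Under the law $P_F=Z^FP$, the spike train has intensity $F$ (Brémaud, 1981). We write $E_F$ for its expectation.

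Call a variable *moderate* if it is bounded by $C^{1+N(I)}$ for some $C$ and some bounded interval $I$. Moderate variables have all moments. The variables $Z^F$ and $S_F$ are moderate, uniformly over models with given $K$ and $m$. Throughout, $V$ is weakly consistent.

**Lemma 1.** *For local models $F$ and $G$, we have $E_FS_F\ge E_FS_G$. If $V$ is consistent and $F\ne G$ on a set of positive $dt\times P$ measure, the inequality is strict.*

**Proof.** Choose a common $m$. Let the stimulus be a clock that runs cyclically through $(-m-1,m+1]$ at unit speed, with uniform random phase. Apply $F$ and $G$ to the clock reading and the spikes of the current cycle. This gives two GTC models with memory $2m+2$.

When the first is true, the cycles are independent with law $P_F$, and the recording is stationary and ergodic. Every window in which either prediction differs from 1 lies within one cycle. The strong law therefore gives
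$$\Delta=\frac{E_F(S_F-S_G)}{2m+2}.$$

This proves the lemma unless $F=G$ almost everywhere. In that case, replace $G$ by $G+\varepsilon$ on $(-m,m]$ and let $\varepsilon\to0$, using equation 2.1. □

The next proof sums optimality inequalities along a segment, as in the envelope arguments of Savage (1971) and Myerson (1981).

**Lemma 2.** *Let $A$ and $B$ be local models, with $A=1$ after time $\tau$ and $B=1$ up to time $\tau$. Put $W(A,B)=E[Z^BS_{AB}\mid\mathcal F_\tau]$, where $AB$ is the pointwise product. Then*
$$W(A,B)=W(A,1)+W(1,B)\quad\text{a.s.}$$

**Proof.** For $0\le u\le1$, define

$$
A_u(t)=\frac{1-u+uZ^A_{t-}A(t)}{1-u+uZ^A_{t-}} .
$$

This is a local model, equal to 1 after $\tau$, with $A_0=1$ and $A_1=A$. Comparing jumps and derivatives shows that its density is $p_u=1-u+uZ^A$. Put
$$w_u=W(A_u,1),\qquad D_u=W(A_u,B)-w_u .$$

Let $\Gamma\in\mathcal F_\tau$ depend only on the spikes in a bounded interval. Let $B_\Gamma$ equal $B$ on $\Gamma$ and 1 off $\Gamma$. Because the score uses only the rates predicted along the observed train,

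$$
W(A_u,B_\Gamma)=w_u+\mathbf 1_\Gamma D_u .
$$

Take $u'=u+1/n$, and write $\dot w=w_{u'}-w_u$ and $\dot D=D_{u'}-D_u$. Applying lemma 1 in both directions to $A_uB_\Gamma$ and $A_{u'}B_\Gamma$ gives

$$
E\big[p_u(\dot w+\mathbf 1_\Gamma\dot D)\big]\le0\le E\big[p_{u'}(\dot w+\mathbf 1_\Gamma\dot D)\big].
$$

Use $\Gamma=\{\dot D>0\}$ on the left and $\Gamma=\{\dot D<0\}$ on the right. Both events depend on a bounded interval of spikes. Combining the two inequalities yields

$$
E\big[\min(1,Z^A)\,|\dot D|\big]\le E\big[(p_{u'}-p_u)\dot w\big]=\tfrac1nE\big[(Z^A-1)\dot w\big].
$$

Summing over $u=0,1/n,\dots,(n-1)/n$, we get

$$
E\big[\min(1,Z^A)\,|D_1-D_0|\big]\le\tfrac1nE\big[(Z^A-1)(w_1-w_0)\big].
$$

Let $n\to\infty$. Then $D_1=D_0$ almost surely, and $D_0=W(1,B)$ because $S_1=0$. □

**Lemma 3.** *There is an admissible $\varphi$ such that every local model satisfies*
$$
E_FS_F=E_F\int\varphi(H_t,F(t))\,dt. \tag{A.1}
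$$

**Proof.** *Construction of $\varphi$.* For $0<\delta\le1$, consider the model equal to $a$ on $(0,\delta]$ and 1 elsewhere. Denote its score by $S_a$. Its density is $Z_a=a^ne^{(1-a)\delta}$, where $n=N(0,\delta]$. Define

$$
\varphi_\delta(a)=\delta^{-1}E[Z_aS_a\mid\mathcal F_0],\qquad
\psi_\delta(a)=\delta^{-1}E[Z_a'S_a\mid\mathcal F_0].
$$

These are almost surely functions of $H_0$, and they vanish at $a=1$. For $a,b\in[1/K,K]$,

$$
|S_a-S_b|\le C^{1+N(-1,2]}|a-b|,
$$
$$
|Z_a'|\le C^{1+n}(n+\delta),\qquad |Z_a''|\le C^{1+n}\big(n(n-1)+\delta n+\delta^2\big).
$$

After multiplication by $C^n$, the last two bounds have means $O(\delta)$ and $O(\delta^2)$, respectively.

Apply lemma 1 to the models that use rates $b$ and $a$ on $(0,\delta]$ only when $H_0$ lies in a given set. Since the set is arbitrary, $\varphi_\delta(b)\ge\delta^{-1}E[Z_bS_a\mid\mathcal F_0]$ almost surely. Taylor's formula for $Z_b$ and the bounds above now give

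$$
\varphi_\delta(b)\ge\varphi_\delta(a)+(b-a)\psi_\delta(a)-M\delta,\qquad
|\psi_\delta(a)-\psi_\delta(b)|\le M|a-b|, \tag{A.2}
$$

where $M=C^{1+|H_0|}$ does not depend on $\delta$. Setting one argument equal to 1 shows that $\varphi_\delta(a)$ and $\psi_\delta(a)$ are bounded in $L^2(P)$.

Choose a subsequence of $\delta=2^{-i}$ along which both converge weakly for every rational $a>0$. Call the limits $\varphi(H_0,a)$ and $\psi(H_0,a)$. Weak limits preserve the inequalities A.2, with the term $M\delta$ removed. For almost every $h$ and all rational $a,b$, we thus have

$$
(b-a)\psi(h,a)\le\varphi(h,b)-\varphi(h,a)\le(b-a)\psi(h,b),
$$

and $\psi(h,\cdot)$ satisfies the Lipschitz bound. Both functions extend continuously to $(0,\infty)$, where $\varphi$ is convex with derivative $\psi$. On the exceptional null set, put $\varphi=(a-1)^2$. Then $\varphi$ is admissible.

*Simple models.* Call a local model *simple* if it takes finitely many rational values and, on each interval of some dyadic grid, is constant with a value determined at the left endpoint.

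Let $F$ be simple, and take a finer grid of mesh $\delta$. Apply lemma 2 successively at $\tau=j\delta$, with $A$ the part of $F$ up to $j\delta$ and $B$ the part on $(j\delta,(j+1)\delta]$. On the event $\{F(j\delta+)=a\}$, we have $W(1,B)=\delta\,\varphi_\delta(a)\circ\theta_{j\delta}$. Summing over $j$ and using the stationarity of $P$ gives

$$
E_FS_F=\sum_{a\ne1}E\Big[\varphi_\delta(a)\sum_j\delta\,Y_a(j\delta)\Big],\qquad
Y_a(t)=\big(Z_t^F\mathbf 1\{F(t+)=a\}\big)\circ\theta_{-t}.
$$

The shifts act strongly continuously on $L^2(P)$. Hence $t\mapsto Y_a(t)$ is piecewise continuous in $L^2(P)$, with bounded support, and its Riemann sums converge in norm to $\int Y_a(t)\,dt$. Pairing this with the weak convergence of $\varphi_\delta(a)$, and shifting back, proves equation A.1.

*General models.* Dyadic predictable rectangles generate the predictable $\sigma$-field. So there are simple models $F_n$, with common bounds $K$ and $m$, converging to $F$ almost everywhere for $dt\times P$. A predictable null set almost surely contains no spike, so $Z^{F_n}\to Z^F$ almost surely. By lemma 1,

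$$
E\big[(Z^{F_n}-Z^F)S_F\big]\le E_{F_n}S_{F_n}-E_FS_F\le E\big[(Z^{F_n}-Z^F)S_{F_n}\big].
$$

Both bounds tend to zero by dominated convergence. The right side of equation A.1 converges for the same reason. □

**Proof of Proposition 1.** Fix $F$ and put $U=S_F-S_F^\varphi$. For any local model $G$,

$$
E_GS_F^\varphi=E_G\int\big[\varphi(H_t,F)+\varphi'(H_t,F)(G-F)\big]dt .
$$

Lemmas 1 and 3 therefore give

$$
E_FU=0,\qquad E_GU\le E_G\int d(H_t;G,F)\,dt. \tag{A.3}
$$

Enlarge $m$ so that $U$ depends only on the spikes in $(-m,m]$. Let $k$ be a function of these spikes with $|k|\le1$ and $E_Fk=0$. Put $g=1+\varepsilon k$, where $|\varepsilon|\le\frac12$. We claim that $gZ^F=Z^G$ for a local model $G$ with $|G-F|\le4K|\varepsilon|$.

To see this, let $g_t(h)$ be the mean of $g$ when a train $h\subset(-m,t]$ is continued after time $t$ with intensity $F$. Conditioning on the next spike shows that $g_t(h)$ is absolutely continuous in $t\ge\max h$, with

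$$
\partial_tg_t(h)=-F\,\big[g_t(h\cup\{t\})-g_t(h)\big].
$$

On $(-m,m]$, set $G=F\,g_t(h\cup\{t\})/g_t(h)$, where $h=s\cap(-m,t)$. The bound on $|G-F|$ follows from $|g_t-1|\le|\varepsilon|$. Along $s$, the process $g_t$ starts at 1 and ends at $g$. It is multiplied by $G/F$ at each spike and has logarithmic derivative $F-G$ between spikes. Hence $g=Z^G/Z^F$, as claimed.

Admissibility gives $d(h;G,F)\le C^{1+|h|}(G-F)^2$, so equation A.3 becomes $\varepsilon E_F[kU]\le O(\varepsilon^2)$. Using both signs of $\varepsilon$, we find $E_F[kU]=0$. The choice $k=\frac12(\operatorname{sgn}U-E_F\operatorname{sgn}U)$ gives $E_F|U|=0$. Since $P_F$ and $P$ are equivalent, $S_F=S^\varphi_F$ almost surely.

Finally, suppose strict convexity fails on a set of histories of positive probability. Then there are rationals $a<b$ and a set $\mathcal D$ of positive probability on which $\varphi(h,\cdot)$ is affine on $[a,b]$. Let $F=a$ and $G=b$ on $\{t\in(0,1],\,H_t\in\mathcal D\}$, and let both equal 1 elsewhere. Then
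$$E_F(S_F-S_G)=E_F\int d(H_t;F,G)\,dt=0 .$$
By lemma 1, $V$ is not consistent. □

## Appendix B: Proof of Theorem 2

**Part (i).** Write $\langle\cdot\rangle$ for the stationary mean. Given the stimulus, the observed train has mean rate $F(x(t))+c$. The ergodic theorem gives

$$
\mathrm Q_T(G)\to\langle2G(F+c)-G^2\rangle=\langle F^2\rangle-\langle(F-G)^2\rangle+2c\langle G\rangle .
$$

Subtract this from the same expression with $G=F$, and use $\langle F\rangle=\langle G\rangle$.

**Part (ii).** With Poisson contamination, the observed intensity is $F+c$. Equation 3.1 and the ergodic theorem turn the hypothesis into

$$
\big\langle d(H_t;F,G)-c\,[\varphi'(H_t,G)-\varphi'(H_t,F)]\big\rangle\ge0. \tag{B.1}
$$

For a positive step function $f$ on $(-1,0)$, let $E^f$ denote expectation over a Poisson history $h$ of rate $f+c$. The function $\psi_f(a)=E^f\varphi'(h,a)$ is locally Lipschitz, and $\psi_f(1)=0$.

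Choose step functions $f_1,f_2$ and rates $b_1>a_1$ and $b_2<a_2$. Put $\varepsilon_i=\varepsilon/|b_i-a_i|$. Let the stimulus be a clock of period 4 with uniform phase, and define $F$ and $G$ over one period as follows:

- $F$ follows the pattern $f_1$ on $(0,1]$ and equals $a_1$ on $(1,1+\varepsilon_1]$.
- $F$ follows the pattern $f_2$ on $(2,3]$ and equals $a_2$ on $(3,3+\varepsilon_2]$.
- $F=1$ elsewhere.
- $G$ agrees with $F$, except that it equals $b_i$ on the interval of length $\varepsilon_i$.

The mean rates of $F$ and $G$ agree. For $t$ in the $i$th short interval, $H_t$ is Poisson with a rate that differs from $f_i+c$ only on a set of length $O(\varepsilon)$. Dividing equation B.1 by $\varepsilon$ and letting $\varepsilon\to0$ gives

$$
\sum_{i=1}^2\frac{E^{f_i}d(h;a_i,b_i)-c\,[\psi_{f_i}(b_i)-\psi_{f_i}(a_i)]}{|b_i-a_i|}\ge0 .
$$

The terms involving $d$ are $O(|b_i-a_i|)$. Letting $b_i\to a_i$, we obtain $\psi_{f_1}'(a_1)\le\psi_{f_2}'(a_2)$ whenever both derivatives exist. By symmetry, all these derivatives equal one constant $2\kappa$. Thus $\psi_f(a)=2\kappa(a-1)$ for every $f$.

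Fix $a$ and put $Y=\varphi'(H_0,a)-2\kappa(a-1)$. For a partition of $(-1,0)$ into intervals $I_1,\dots,I_n$, consider
$$z\mapsto E\Big[Y\prod_jz_j^{N(I_j)}\Big].$$
This function is entire, because $Y$ is moderate, and it vanishes on $(c,\infty)^n$. Its coefficients therefore vanish, so $Y$ has conditional mean zero given the counts $N(I_j)$. Refining the partition gives $Y=0$ almost surely.

Apply this for all rational $a$ and integrate to obtain $\varphi(h,a)=\kappa(a-1)^2$. Strict convexity gives $\kappa>0$. □

## Appendix C: Proof of Theorem 3

Taking $F=1$ shows that $R=e^JP$ is a probability law equivalent to $P$. Fix a rational $a>0$, and put

$$
\alpha_t=\varphi'(H_t,a),\qquad\beta_t=a\varphi'(H_t,a)-\varphi(H_t,a).
$$

Let $\Gamma$ be a set that is predictable from the spikes after time $-1$ and is contained in $\{t\in(0,1],\,N(-1,t)=n\}$. Then $\alpha$ and $\beta$ are bounded on $\Gamma$, and $\Gamma$ contains at most one spike of each train.

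Divide $(0,1]$ into intervals $I_j$ of length $\delta$. Apply the hypothesis and proposition 1 to the model equal to $a$ on $\Gamma\cap I_j$ and 1 elsewhere. This gives $E_Re^{X_j-Y_j}=1$, where

$$
X_j=\int_{\Gamma\cap I_j}\alpha\,dN,\qquad Y_j=\int_{\Gamma\cap I_j}\beta\,dt .
$$

At most one $X_j$ is nonzero, and $Y_j=O(\delta)$. So, uniformly in $s$,

$$
\sum_j\big(e^{X_j-Y_j}-1\big)=\int_\Gamma(e^\alpha-1)\,dN-\int_\Gamma\beta\,dt+O(\delta).
$$

Taking expectations and letting $\delta\to0$ gives
$$E_R\int_\Gamma(e^\alpha-1)\,dN=E_R\int_\Gamma\beta\,dt .$$

On these predictable sets, the measure $\Gamma\mapsto E_R\int_\Gamma dt$ is equivalent to $dt\times P$. The measure $\Gamma\mapsto E_R\int_\Gamma dN$ is absolutely continuous with respect to it. Let $r$ be its density, which does not depend on $a$. Since $\Gamma$ and $n$ are arbitrary, for almost every $(t,s)$,

$$
r\,\big(e^{\varphi'(H_t,a)}-1\big)=a\varphi'(H_t,a)-\varphi(H_t,a).
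$$

This holds for all rational $a$, and hence for all $a>0$ by continuity.

Differentiating in $a$ gives $\varphi''\,(re^{\varphi'}-a)=0$ wherever $\varphi''$ exists. Since $\varphi'$ is locally Lipschitz and strictly increasing, $\varphi''>0$ on a dense set. Therefore $re^{\varphi'}=a$ for all $a$. Setting $a=1$ gives $r=1$. Hence $\varphi'=\log a$ and $\varphi=a\log a-a+1$. □
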